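# The exact range of Yosida parameters in an anchored self-adaptive algorithm for split variational inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dilshad, Akram, Nasiruzzaman, Filali and Khidir gave an anchored, inertial, self-adaptive algorithm for split variational inclusion and fixed point problems, and stated its strong convergence for Yosida parameters $\mu_1,\mu_2>1/2$. We determine the exact range of constant parameters for each bounded linear operator $B\ne0$ on a Hilbert space of dimension at least two, assuming that the anchoring weights have bounded variation. The ray $\mu_1=1/2<\mu_2$ can always be added. The ray $\mu_2=1/2<\mu_1$ can be added if and only if $BB^*$ is a multiple of the identity or $B$ has rank one. No other pair can be added. For subdifferentials and $B$ with closed range, the second ray can be added if and only if $B$ is onto or has rank one. The counterexamples on the boundary come from attracting cycles and hold for open sets of starting points. At $\mu_1=\mu_2=1/2$, the limiting error on polyhedral problems can be arbitrarily close to the norm of the minimum norm solution, which is the largest value possible.

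**Keywords:** split variational inclusion; Yosida approximation; self-adaptive step size; Halpern iteration; strong convergence; counterexample

**Mathematics Subject Classification:** 47H05, 47H09, 47J25

## 1. Introduction

Let $B:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [5] asks for $x\in C$ with $Bx\in Q$, where $C$ and $Q$ are closed convex sets. Replacing their normal cones by maximal monotone operators gives the split variational inclusion problem (SVIP):

$$\text{Find } x\in H_1\text{ such that } 0\in M_1(x)\text{ and }0\in M_2(Bx).\tag{1.1}$$

Byrne et al. [3] treated (1.1) with the resolvent scheme

$$z_{n+1}=R^{M_1}_\mu\big[z_n-\gamma B^*(I-R^{M_2}_\mu)Bz_n\big],\qquad 0<\gamma<2/\|B\|^2.\tag{1.2}$$

To avoid computing $\|B\|$, López et al. [10] solved the SFP by

$$z_{n+1}=P_C\Big[z_n-\sigma_n\frac{f(z_n)}{\|\nabla f(z_n)\|^2}\nabla f(z_n)\Big],\qquad f(x)=\tfrac12\|(I-P_Q)Bx\|^2,\tag{1.3}$$

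with $\inf\sigma_n(4-\sigma_n)>0$. Related self-adaptive steps appear in [4, 13, 17]. Dilshad et al. [6] formed such a step from the Yosida approximations of $M_1$ and $M_2$, with parameters $\mu_1$ and $\mu_2$. They added inertia, a Mann step for a nonexpansive mapping $T$, and anchoring at the origin. Their Theorem 3.2 gives strong convergence to the minimum norm common solution when $\min\{\mu_1,\mu_2\}>1/2$.

The values $\gamma=2/\|B\|^2$, $\sigma_n=4$ and $\mu_i=1/2$ all correspond to reflections. For (1.2) this endpoint causes no trouble after anchoring: the mapping is still nonexpansive, so Halpern's iteration [8] converges by Wittmann's theorem [18], whatever $B$ is. Anchored reflections are also used in current large-scale solvers [9].

A self-adaptive reflection, however, is only quasi-nonexpansive. The general convergence theorems known to us for anchored quasi-nonexpansive mappings, such as those of Maingé [11] and García Falset et al. [7], require averaging or strong quasi-nonexpansiveness and so exclude the endpoint. Sulaver [15] recently found sharp thresholds at the opposite extreme, where the parameters vanish.

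In this paper we decide the endpoint question for the algorithm of [6]. The answer differs for the two Yosida parameters and depends on the geometry of $B$. Let $B\neq0$ and $\dim H_1\ge2$, and let the anchoring weights have bounded variation. Table 1 shows when convergence holds for every consistent problem.

**Table 1.** Conditions for convergence (Corollaries 3.1 and 3.2).

| Parameters | All maximal monotone operators | Subdifferentials, $B$ with closed range |
|---|---|---|
| $\mu_1\ge\frac12,\ \mu_2>\frac12$ | every $B$ | every $B$ |
| $\mu_1>\frac12,\ \mu_2=\frac12$ | iff $BB^*=cI$ or $\operatorname{rank}B=1$ | iff $B$ is onto or $\operatorname{rank}B=1$ |
| all other pairs | no $B$ | no $B$ |

In particular, for a nonzero matrix $B$, the anchored form of (1.3) permits $\sigma_n=4$ exactly when $B$ has full row rank or rank one. For subdifferentials, we leave open the middle row when the range of $B$ is dense but not closed.

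The convergence proof uses averages over long windows of iterates, an idea found in Baillon [1] and Shioji and Takahashi [14]. For subdifferentials it also uses Hilbert's inequality. The counterexamples are attracting cycles of the self-adaptive reflection whose mean is not a solution.

## 2. Preliminaries

Throughout, $P_C$ and $N_C$ denote the projection onto a closed convex set $C$ and its normal cone operator. The following facts are in [2].

For a maximal monotone operator $M$ and $\mu>0$, put $R^M_\mu=(I+\mu M)^{-1}$ and $J^M_\mu=\frac1\mu(I-R^M_\mu)$. Then $J_\mu^Mx\in M(R^M_\mu x)$, the zeros of $J^M_\mu$ are those of $M$, and

$$\langle J^M_\mu x-J^M_\mu y,x-y\rangle\ge\mu\|J^M_\mu x-J^M_\mu y\|^2.\tag{2.1}$$

Hence $I-J^M_\mu$ is nonexpansive for $\mu\ge1/2$. Also $J^{N_C}_\mu=\frac1\mu(I-P_C)$, and $\langle x-P_Cx,x\rangle=\|x-P_Cx\|^2$ when $C$ is a cone. If $U$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$, then $Ux=x$ (demiclosedness).

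We consider anchoring weights satisfying

$$\psi_n\in(0,1),\qquad\psi_n\to0,\qquad\sum\psi_n=\infty,\qquad\sum|\psi_{n+1}-\psi_n|<\infty.\tag{2.2}$$

**Lemma 2.1.** *Assume (2.2). Let $\{d_n\}$ and $\{h_n\}$ be bounded real sequences with*
$$d_{n+1}\le(1-\psi_n)d_n+\psi_nh_n+\varepsilon_n,\qquad\sum|\varepsilon_n|<\infty .$$
*Then, for every $N\ge1$,*
$$\limsup_n d_n\le\limsup_n\bar h_n,\qquad\text{where }\ \bar h_n=\frac1N\sum_{j=n}^{n+N-1}h_j.$$

*Proof.* For $N=1$, this is Xu's lemma [19] applied to $\max\{d_n-h,0\}$ with any $h>\limsup h_n$. In general, the bounded sequence $k_n=\sum_{i=0}^{N-1}(1-\frac{i+1}N)h_{n+i}$ satisfies $k_n-k_{n+1}=h_n-\bar h_n$. Thus $d_n'=d_n+\psi_nk_n$ obeys

$$d'_{n+1}\le(1-\psi_n)d'_n+\psi_n(\bar h_n+\psi_nk_n)+\varepsilon_n+(\psi_{n+1}-\psi_n)k_{n+1},$$

and the case $N=1$ applies. □

The next lemma is the computation behind the nonlinear ergodic theorem [1].

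**Lemma 2.2.** *Let $U$ be nonexpansive, let $x_1,\dots,x_{N+1}$ lie within distance $K$ of a fixed point of $U$, and let $\bar x=\frac1N\sum_{j=1}^Nx_j$. Then*

(i) $\|\bar x-U\bar x\|^2\le4K\max_{j\le N}\|x_j-Ux_j\|$;

(ii) $\|\bar x-U\bar x\|^2\le4K^2/N+4K\max_{j\le N}\|x_{j+1}-Ux_j\|$.

*Proof.* We have

$$\|\bar x-U\bar x\|^2=\frac1N\sum_{j=1}^N\big(\|x_j-U\bar x\|^2-\|x_j-\bar x\|^2\big)\le\frac1N\sum_{j=1}^N\big(\|x_j-U\bar x\|^2-\|Ux_j-U\bar x\|^2\big).$$

All distances on the right are at most $2K$, which gives (i). For (ii), replace $Ux_j$ by $x_{j+1}$ and telescope. □

**Lemma 2.3.** *Let $N\ge2$ and $\varepsilon\ge0$, and let $x_1,\dots,x_N,y_1,\dots,y_N$ have norm at most $K$. Put $a_{jk}=\langle x_j,y_k\rangle$. If $a_{j+1,k}-a_{jk}\ge-\varepsilon$ for all $j<N$ and all $k$, then*

$$\frac1N\sum_{k=2}^N(a_{kk}-a_{k-1,k})\le\frac{2K^2}{\sqrt N}+\frac{12K^2+2N\varepsilon}{\log N}.$$

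*Proof.* Hilbert's inequality (see [12]) states that $|\sum_{j\ne k}\alpha_j\beta_k/(j-k)|\le\pi\|\alpha\|_2\|\beta\|_2$. Applied coordinatewise, it gives $\sum_{j\ne k}a_{jk}/(j-k)\le\pi NK^2$.

Put $L_m=\sum_{i=1}^m1/i$ and $d_k=a_{kk}-a_{k-1,k}+\varepsilon\ge0$ for $k\ge2$, with $L_0=d_1=0$. Since $a_{jk}+j\varepsilon$ is nondecreasing in $j$,

$$d_kL_{k-1}\le\sum_{j:\,j\ne k}\frac{a_{jk}-a_{kk}+(j-k)\varepsilon}{j-k}\le\sum_{j:\,j\ne k}\frac{a_{jk}}{j-k}+K^2|L_{N-k}-L_{k-1}|+N\varepsilon.$$

Moreover, $\sum_k|L_{N-k}-L_{k-1}|\le2\sum_{m=0}^{N-1}(L_N-L_m)=2N$. Hence $\sum_kd_kL_{k-1}\le6NK^2+N^2\varepsilon$. Now use $L_{k-1}\ge\frac12\log N$ for $k>\sqrt N$, and $a_{kk}-a_{k-1,k}\le2K^2$ for the remaining $k$. □

## 3. Main results

**Assumption 3.1.**

($A_1$) $B\ne0$, $M_1$ and $M_2$ are maximal monotone, and $T:H_1\to H_1$ is nonexpansive. The set $\Gamma$ of fixed points of $T$ that solve (1.1) is nonempty. We write $s^*=P_\Gamma(0)$.

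($A_2$) The sequence $\{\psi_n\}$ satisfies (2.2). Further, $0<\varphi_n\le1-\psi_n$, $\liminf\varphi_n(1-\varphi_n-\psi_n)>0$, $\delta_n>0$ and $\sum\delta_n<\infty$.

**Algorithm 3.1** ([6, Algorithm 3.2], without the stopping test).

**Step 0:** Fix $\mu_1,\mu_2>0$ and $z_0,z_1\in H_1$.

**Step 1:** For $n\ge1$, choose any $\theta_n\in[0,1)$ with $\theta_n\|z_n-z_{n-1}\|\le\delta_n$, and compute

$$\begin{aligned}
u_n&=z_n+\theta_n(z_n-z_{n-1}),\\
p_n&=J^{M_1}_{\mu_1}(u_n),\qquad q_n=J^{M_2}_{\mu_2}(Bu_n),\qquad F_n=p_n+B^*q_n,\\
v_n&=u_n-\eta_nF_n,\qquad\eta_n=\frac{\|p_n\|^2+\|q_n\|^2}{\|F_n\|^2},\\
z_{n+1}&=(1-\varphi_n-\psi_n)v_n+\varphi_nT(v_n).
\end{aligned}$$

If $F_n=0$, the value of $\eta_n$ is immaterial and we take $\eta_n=1$.

**Remark 3.1.** The bounded variation condition in (2.2) is not assumed in [6]. It holds for every monotone null sequence. Some such condition is needed at the endpoint. Indeed, for $\mu_1=1/2$, $M_2=0$, $T=I$ and $\theta_n=0$, the algorithm is Halpern's iteration for an arbitrary nonexpansive mapping, which can fail under the other conditions in (2.2) alone [16].

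Write $\Phi(q)=\|q\|^2B^*q/\|B^*q\|^2$ when $B^*q\neq0$, and $\Phi(0)=0$.

**Lemma 3.1.** *Let $\mu_1,\mu_2\ge1/2$ and assume ($A_1$). Omitting the index $n$, we have $\eta\ge(1+\|B\|^2)^{-1}$ and*

$$\|u-s^*\|^2-\|v-s^*\|^2=\eta\big[2\langle p,u-s^*\rangle-\|p\|^2\big]+\eta\big[2\langle q,B(u-s^*)\rangle-\|q\|^2\big].\tag{3.1}$$

*The brackets are at least $(2\mu_1-1)\|p\|^2$ and $(2\mu_2-1)\|q\|^2$, respectively. Furthermore,*

$$\|\eta F-p\|\le(1+\|B\|)\sqrt\eta\,\|q\|,\tag{3.2}$$

$$\|\eta F-\Phi(q)\|\le\Big(1+\frac{\|q\|}{\|B^*q\|}\Big)\sqrt\eta\,\|p\|.\tag{3.3}$$

*When $q=0$, the quotient in (3.3) is read as $0$.*

*Proof.* By (2.1), $\langle p,u-s^*\rangle\ge\mu_1\|p\|^2$ and $\langle q,B(u-s^*)\rangle\ge\mu_2\|q\|^2$. Thus $F=0$ only if $p=q=0$, and $B^*q=0$ only if $q=0$. The bound on $\eta$ follows from the Cauchy–Schwarz inequality. Identity (3.1) follows from $\|\eta F\|^2=\eta(\|p\|^2+\|q\|^2)$, and so do (3.2) for $p=0$ and (3.3) for $q=0$.

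For $G=B^*q\ne0$, write

$$\eta F-\Phi(q)=\|q\|^2\Big(\frac F{\|F\|^2}-\frac G{\|G\|^2}\Big)+\|p\|^2\frac F{\|F\|^2}.$$

The vector in parentheses has norm $\|F-G\|/(\|F\|\|G\|)$. Since $\|p\|,\|q\|\le\sqrt\eta\|F\|$, we obtain (3.3). The same computation with $G=p$, and the roles of $p$ and $q$ exchanged, gives (3.2). □

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, together with one of the following:*

(a) *$\mu_1\ge1/2$ and $\mu_2>1/2$;*

(b) *$\mu_1>1/2=\mu_2$ and $BB^*=cI$ for some $c>0$;*

(c) *$\mu_1>1/2=\mu_2$ and $B$ has rank one;*

(d) *$\mu_1>1/2=\mu_2$, $B$ is onto, and $M_2=\partial g$ for a proper lower semicontinuous convex function $g$.*

*Then every sequence generated by Algorithm 3.1 converges strongly to $s^*$.*

*Proof.* Put $t_n=\varphi_n/(1-\psi_n)$ and $w_n=(1-t_n)v_n+t_nTv_n$, so that $z_{n+1}=(1-\psi_n)w_n$. Then $\liminf t_n(1-t_n)>0$ and

$$\Delta_n:=\|u_n-s^*\|^2-\|w_n-s^*\|^2\ge\|u_n-s^*\|^2-\|v_n-s^*\|^2+t_n(1-t_n)\|v_n-Tv_n\|^2\ge0.\tag{3.4}$$

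Consequently,

$$\|z_{n+1}-s^*\|\le(1-\psi_n)\|z_n-s^*\|+\psi_n\|s^*\|+\delta_n.$$

So the iterates are bounded, as are $p_n$ and $q_n$, and Lemma 2.1 gives

$$\limsup\|z_n-s^*\|\le\|s^*\|.\tag{3.5}$$

So far we have used only $\mu_1,\mu_2\ge1/2$.

Set $d_n=\|z_n-s^*\|^2$ and $\gamma_n=2\langle-s^*,z_{n+1}-s^*\rangle$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ yields

$$d_{n+1}\le(1-\psi_n)d_n+\psi_n\gamma_n-(1-\psi_n)\Delta_n+O(\delta_n).$$

Suppose that $\limsup d_n>\varepsilon>0$. Fix $K>\sup|\gamma_n|$. For each $N$, apply Lemma 2.1 with

$$h_n=\gamma_n-\min\{(1-\psi_n)\Delta_n/\psi_n,\ NK\}.$$

It gives infinitely many windows of $N$ consecutive indices on which the mean of $h_j$ exceeds $\varepsilon$. On such a window the minimum never equals $NK$, since otherwise the mean would be negative. Hence $(1-\psi_j)\Delta_j\le NK\psi_j$ there.

For each $N$, choose one of these windows so far out that

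$$\psi_j,\ \delta_j,\ \Delta_j\le N^{-2}\tag{3.6}$$

on it, and relabel its indices $j=1,\dots,N$. All $O$-terms below are uniform over the window as $N\to\infty$.

The mean $\bar z_N=\frac1N\sum_{j=1}^Nz_j$ satisfies $2\langle-s^*,\bar z_N-s^*\rangle\ge\varepsilon-O(1/N)$. Along a subsequence, $\bar z_N\rightharpoonup\bar z$. Since $s^*=P_\Gamma(0)$, it follows that $\bar z\notin\Gamma$. We obtain a contradiction by showing that $\bar z\in\Gamma$.

By (3.4) and (3.6), $v_j-Tv_j=O(1/N)$. Therefore

$$z_{j+1}=v_j+O(1/N)=z_j-\eta_jF_j+O(1/N).\tag{3.7}$$

Thus $z_{j+1}-Tz_{j+1}=O(1/N)$. Lemma 2.2(i) and demiclosedness give $T\bar z=\bar z$.

If $\mu_1>1/2$, then (3.1) gives $\sqrt{\eta_j}\|p_j\|=O(1/N)$, and hence $J_{\mu_1}^{M_1}z_j=O(1/N)$. Lemma 2.2(i), applied to $I-J^{M_1}_{\mu_1}$, then gives $0\in M_1(\bar z)$. Similarly, if $\mu_2>1/2$, then $\sqrt{\eta_j}\|q_j\|=O(1/N)$ and $0\in M_2(B\bar z)$.

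**Case (a).** By (3.2) and (3.7), $z_{j+1}=(I-J^{M_1}_{\mu_1})z_j+O(1/N)$. Lemma 2.2(ii) gives the remaining inclusion $0\in M_1(\bar z)$.

In the other three cases we must prove that $0\in M_2(B\bar z)$. Write $J=J^{M_2}_{1/2}$ and $y_j=B(u_j-s^*)$. By (3.1) and (3.6),

$$0\le2\langle q_j,y_j\rangle-\|q_j\|^2=O(N^{-2}).\tag{3.8}$$

**Case (b).** Here $\|B^*q\|^2=c\|q\|^2$ and $B\Phi(q)=q$. By (3.3) and (3.7), $Bz_{j+1}=(I-J)Bz_j+O(1/N)$. Apply Lemma 2.2(ii) in $H_2$.

**Case (c).** Fix $\tau>0$, and let the $O$-terms depend on $\tau$. Suppose that $j<N$ and $\|q_j\|\ge\tau$. Then $\langle B^*q_j,u_j-s^*\rangle\ge\tau^2/2$, so $\|B^*q_j\|$ is bounded away from zero. By (3.3) and (3.7), $u_{j+1}=u_j-\Phi(q_j)+O(1/N)$. Since $\langle q,B\Phi(q)\rangle=\|q\|^2$, (3.8) gives

$$\langle q_j,y_j+y_{j+1}\rangle=O(1/N).$$

The vector $y_j+y_{j+1}$ lies on the line $\operatorname{ran}B$, and the component of $q_j$ along this line is bounded away from zero. Hence $y_j+y_{j+1}=O(1/N)$.

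Now go through $Bu_1,\dots,Bu_N$ in order. If $\|q_j\|<\tau$, keep $Bu_j$ and move to $j+1$. Otherwise, replace both $Bu_j$ and $Bu_{j+1}$ by $Bs^*$ and move to $j+2$ (if $j=N$, replace only $Bu_N$). This changes the mean by $O(1/N)$, and every resulting point $y$ has $\|Jy\|<\tau$.

Lemma 2.2(i) gives $\limsup_N\|J(B\bar z_N)\|^2\le K'\tau$, with $K'$ independent of $\tau$. Thus $J(B\bar z_N)\to0$, and demiclosedness applies.

**Case (d).** Since $B$ is onto, it has a bounded right inverse $B^\dagger$, and $B^*$ is bounded below. By (3.3) and (3.7), for $j<N$,

$$u_{j+1}=u_j-\lambda_jB^*q_j+O(1/N),\tag{3.9}$$

where $\lambda_j=\|q_j\|^2/\|B^*q_j\|^2$ lies in a fixed compact subinterval of $(0,\infty)$. If $q_j=0$, take any $\lambda_j$ in that interval.

Put $r_j=y_j-q_j/2$ and $g_0(y)=g(Bs^*+y)-g(Bs^*)$. Then $g_0\ge0=g_0(0)$ and $q_j\in\partial g_0(r_j)$. The subgradient inequality and (3.8) give $g_0(r_j)\le\langle q_j,r_j\rangle=O(N^{-2})$. Therefore, for all $j$ and $k$,

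$$\langle q_j,r_k\rangle\le g_0(r_k)-g_0(r_j)+\langle q_j,r_j\rangle\le O(N^{-2}).\tag{3.10}$$

The numbers $a_{jk}=\langle u_j-s^*,B^\dagger r_k\rangle$ thus satisfy

$$a_{j+1,k}-a_{jk}=-\lambda_j\langle q_j,r_k\rangle+O(1/N)\ge-O(1/N).$$

Lemma 2.3, together with (3.10), yields

$$\frac1N\sum_{j<N}|\langle q_j,r_{j+1}\rangle|=O(1/\log N).\tag{3.11}$$

By (3.8) and (3.9), $\langle q_j,y_{j+1}\rangle=-\frac12\|q_j\|^2+O(1/N)$. Substituting $y_{j+1}=r_{j+1}+q_{j+1}/2$, we get

$$\|q_j+q_{j+1}\|^2=\|q_{j+1}\|^2-\|q_j\|^2-4\langle q_j,r_{j+1}\rangle+O(1/N).$$

Summing and using (3.11) gives $\frac1N\sum_{j<N}\|q_j+q_{j+1}\|^2\to0$. Hence $\frac1N\sum_jq_j\to0$. The means of the $r_j$ therefore converge weakly to $B(\bar z-s^*)$. Convexity and weak lower semicontinuity give $g_0(B(\bar z-s^*))=0$, that is, $0\in\partial g(B\bar z)$. □

We turn to the counterexamples.

**Definition 3.1.** A *planar model* consists of a two-dimensional subspace $V\subset H_1$ and maximal monotone operators $M_1^\circ,M_2^\circ$ with the following properties. The mappings $p(x)=J_{\mu_1}^{M_1^\circ}(x)$ and $q(x)=J_{\mu_2}^{M_2^\circ}(Bx)$ are positively homogeneous and depend only on $P_Vx$. The mapping $F=p+B^*q$ takes values in $V$, and

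$$2\langle F(x),x\rangle=\|p(x)\|^2+\|q(x)\|^2>0\qquad(x\in V\setminus\{0\}).$$

In a planar model, the Yosida step on $V$ is

$$Sx=x-\frac{2\langle F(x),x\rangle}{\|F(x)\|^2}F(x),\qquad S0=0.$$

This mapping is continuous, positively homogeneous and norm preserving. It has no fixed point on the unit circle, so it has degree one there and maps $V$ onto $V$.

We call a cycle $\xi_1,\dots,\xi_m$ of $S$ on the unit circle *attracting* if there are arbitrarily short closed arcs $\mathcal A$ with $\xi_m\in\operatorname{int}\mathcal A$ and $S^m(\mathcal A)\subset\operatorname{int}\mathcal A$.

**Lemma 3.2.** *Assume ($A_2$). Suppose that a planar model has an attracting cycle with mean $\bar\xi\ne0$, and let $0<\kappa<\|\bar\xi\|$. Put $\omega=\bar\xi/\|\bar\xi\|$ and*

$$s^*=-R\omega,\qquad M_1=M_1^\circ(\cdot-s^*),\qquad M_2=M_2^\circ(\cdot-Bs^*),\qquad T=I.$$

*Then $\Gamma=s^*+V^\perp$ and $P_\Gamma(0)=s^*$. For all large $R$ there is a nonempty open set $\Omega\subset H_1$ such that every run of Algorithm 3.1 with $z_1\in\Omega$ satisfies*

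$$\liminf\operatorname{dist}(z_n,\Gamma)\ge\kappa\|s^*\|.\tag{3.12}$$

*Proof.* The description of $\Gamma$ follows from Definition 3.1. Let $R\ge1$, $y_n=P_V(z_n-s^*)/R$ and $\rho_n=\|y_n\|=\operatorname{dist}(z_n,\Gamma)/R$. Then

$$y_{n+1}=(1-\psi_n)S(y_n+e_n)+\psi_n\omega,\qquad\|e_n\|\le\delta_n/R.$$

In particular, $\rho_{n+1}\le\max\{\rho_n,1\}+\delta_n$. If $y_n+e_n\ne0$, take the inner product with the unit vector $\hat y_n$ in the direction of $S(y_n+e_n)$. This gives

$$\rho_{n+1}\ge\rho_n+\psi_n\big(\langle\omega,\hat y_n\rangle-\rho_n\big)-\delta_n.\tag{3.13}$$

Choose $\tau>0$ with $\kappa+4\tau<\|\bar\xi\|\le1$. Choose the arc $\mathcal A$ so short that $\frac1m\sum_{i=1}^m\langle\omega,S^i\xi\rangle>\kappa+4\tau$ for $\xi\in\mathcal A$, and put

$$\mathcal T=\{y\in V:\ \kappa\le\|y\|\le2,\ y/\|y\|\in\mathcal A\}.$$

The mapping $S$ is uniformly continuous on bounded sets, and $\psi_n,\delta_n\to0$. Hence, for $y_n\in\mathcal T$ and $1\le i\le m$, we have $y_{n+i}-S^iy_n\to0$ as $n\to\infty$, uniformly in $y_n$, in $R$ and in the errors $e_j$.

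So there is $n_0$, independent of $R$, with the following property. If $n\ge n_0$ and $y_n\in\mathcal T$, then

$$\frac{y_{n+m}}{\rho_{n+m}}\in\mathcal A,\qquad|\rho_{n+i}-\rho_n|<\tau\quad(1\le i\le m),\qquad\frac1m\sum_{j=n}^{n+m-1}\langle\omega,\hat y_j\rangle>\kappa+3\tau.$$

If $\rho_n>\kappa+2\tau$, then $\rho_{n+m}>\kappa+\tau$. Otherwise, the $m$ numbers $\langle\omega,\hat y_j\rangle-\rho_j$ have a positive sum and absolute values at most $2$. Summing (3.13) then gives

$$\rho_{n+m}\ge\rho_n-\sum_{j=n}^{n+m-1}\varepsilon_j,\qquad\varepsilon_j=\delta_j+2m|\psi_{j+1}-\psi_j|.$$

Increase $n_0$ so that $\sum_{j\ge n_0}\varepsilon_j<\tau$. Suppose that

$$\kappa+\tau<\rho_{n_0}<3/2,\qquad y_{n_0}/\rho_{n_0}\in\operatorname{int}\mathcal A.\tag{3.14}$$

Then $\rho_n\le2$ for $n\ge n_0$. By induction on $k$,

$$y_{n_0+km}\in\mathcal T,\qquad\rho_{n_0+km}\ge\kappa+\tau-\sum_{j=n_0}^{n_0+km-1}\varepsilon_j.$$

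The variation of $\rho_n$ within the $k$th block tends to zero, so (3.12) follows.

It remains to arrange (3.14). When all $e_n$ vanish, the mapping $y_1\mapsto y_{n_0}$ is onto, so it sends some $y^\circ$ to $\xi_m$. By continuity, (3.14) holds whenever $y_1$ is near $y^\circ$ and $R$ is large. This defines $\Omega$. □

**Lemma 3.3.** *In a planar model, let $e_1,e_2$ be an orthonormal basis of $V$, let $h>0$, and put $x_\pm=e_1\pm he_2$. Suppose that $F(x)$ is a multiple of $e_2$ near $x_+$. Suppose also that $F(x)=Ax$ near $x_-$, where $A:V\to V$ is linear and*

$$Ax_-=-\lambda e_2,\qquad0<(1+h^2)\det A<\lambda^2.$$

*Then the points $x_\pm/\|x_\pm\|$ form an attracting cycle whose mean has norm $(1+h^2)^{-1/2}$.*

*Proof.* Clearly $Sx_\pm=x_\mp$. Near $x_+$, the mapping $S$ acts on the polar angle by $\vartheta\mapsto-\vartheta$. Near $x_-$ it acts by $\vartheta\mapsto2a(\vartheta)+\pi-\vartheta$, where $a$ is the polar angle of $Ax$. At $x_-$ we have

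$$a'=\det A\,\|x_-\|^2/\|Ax_-\|^2\in(0,1).$$

Thus the derivative of $S^2$ along the cycle is $1-2a'\in(-1,1)$. □

**Theorem 3.2.** *Let $B\ne0$ and $\dim H_1\ge2$, and assume ($A_2$). In each case below there is a problem satisfying ($A_1$), with $T=I$ and $s^*\ne0$, and a nonempty open set $\Omega$, such that (3.12) holds for every run of Algorithm 3.1 with $z_1\in\Omega$.*

(i) *$\mu_1=\mu_2=1/2$. Here $M_1$ and $M_2$ are normal cones of polyhedra, and $\kappa\in(0,1)$ can be prescribed.*

(ii) *$\mu_2=1/2$, $\operatorname{rank}B\ge2$, and $\operatorname{ran}B$ is not dense. Here $M_1=0$, $M_2$ is the normal cone of a polyhedron, and $\kappa\in(0,1)$ can be prescribed.*

(iii) *$\mu_2=1/2$, $\operatorname{rank}B\ge2$, and $BB^*$ is not a multiple of the identity. Here $M_1=0$, $M_2$ is affine, and $\kappa$ is some positive number.*

*Proof.* By Lemma 3.2, it is enough to construct planar models with suitable cycles. In (i) and (ii), fix $h>0$ with $(1+h^2)^{-1/2}>\kappa$.

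**Case (i).** Choose a unit vector $e\in H_2$ with $b=B^*e\ne0$, and a plane $V$ containing $b$. Take $\varepsilon_1,\varepsilon_2\in(0,h)$ with

$$\frac{\varepsilon_1(h-\varepsilon_1)}{1+\varepsilon_1^2}=\|b\|^2\,\frac{\varepsilon_2(h+\varepsilon_2)}{1+\varepsilon_2^2}.\tag{3.15}$$

This equation has solutions with both numbers arbitrarily small. Put $\nu_1=(-\varepsilon_1,-1)$ and $\nu_2=(\varepsilon_2,-1)$, and choose orthonormal coordinates on $V$ in which $b$ is a positive multiple of $\nu_2$.

Let $C\subset V$ be the cone generated by $(1,0)$ and $(1,-\varepsilon_1)$. Let $M_1^\circ$ and $M_2^\circ$ be the normal cone operators of $C+V^\perp$ and $\{y:\langle e,y\rangle\le0\}$. On $V$,

$$F(x)=2(x-P_Cx)+2\max\{\langle b,x\rangle,0\}\,b.$$

Since $\langle b,x\rangle>0$ on $C\setminus\{0\}$, this is a planar model.

Near $x_+$ we have $\langle b,x\rangle<0$ and $F(x)=2x_2e_2$. Near $x_-$ we have $F(x)=Ax$, where

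$$A=2\,\frac{\nu_1\nu_1^{\mathsf T}}{\|\nu_1\|^2}+2\|b\|^2\,\frac{\nu_2\nu_2^{\mathsf T}}{\|\nu_2\|^2}.$$

Equation (3.15) says that $Ax_-=-\lambda e_2$ for some $\lambda$. As $\varepsilon_1,\varepsilon_2\to0$, we have $\lambda\to2h(1+\|b\|^2)$ and $0<\det A\to0$. So Lemma 3.3 applies.

**Case (ii).** Take a unit vector $k\in\ker B^*$ and a plane $V\subset\operatorname{ran}B^*$. The singular value decomposition gives an orthonormal basis $e_1,e_2$ of $V$ and orthogonal vectors $a_1,a_2\in(\ker B^*)^\perp$ with $B^*a_i=e_i$. Choose $\sigma>0$ with $(1+h^2)\sigma^2<\|a_2\|^2$, and set

$$\beta=\|a_2\|^2+\sigma^2,\qquad b_0=a_2+\sigma k,\qquad b_1=a_1+\frac\beta{h\sigma}k,\qquad b_2=-a_2+\sigma k.$$

Then

$$\|b_0\|^2=\|b_2\|^2=\beta,\qquad\langle b_1,b_2\rangle=\beta/h,\qquad\langle b_0,b_2\rangle=2\sigma^2-\beta.$$

For small $\varepsilon>0$, take $M_1^\circ=0$ and $M_2^\circ=N_Q$, where

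$$Q=\{y:\ \langle b_0,y\rangle\le0,\ \ \langle b_2+\varepsilon b_1,y\rangle\le0,\ \ \langle b_2-\varepsilon b_1,y\rangle\le0\}.$$

We have $B^*b_0=e_2$, $B^*b_1=e_1$ and $B^*b_2=-e_2$. Hence $(I-P_Q)Bx$ depends only on $P_Vx$, and $F$ takes values in $V$. For $x\in V$, the condition $Bx\in Q$ means $\varepsilon|x_1|\le x_2\le0$, that is, $x=0$. So this is a planar model.

The vector $Bx_+-(h/\beta)b_0$ is orthogonal to $b_0$, and its inner product with $b_2$ is $-2h\sigma^2/\beta<0$. For small $\varepsilon$, it is therefore the projection of $Bx_+$ onto $Q$, and only the first constraint is active. Its multiplier is positive, so $F(x)=2x_2e_2/\beta$ near $x_+$.

The vector $Bx_--(h/\beta)b_2$ is orthogonal to $b_1$ and $b_2$, and its inner product with $b_0$ is $-2h\sigma^2/\beta<0$. Thus exactly the last two constraints are active, both with multiplier $h/(2\beta)>0$. Near $x_-$ we therefore have $F(x)=Ax=2B^*P_EBx$, where $E=\operatorname{span}\{b_1,b_2\}$. Hence $\lambda=2h/\beta$ and $\det A=4/D$, where $D$ is the Gram determinant of $b_1,b_2$:

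$$D=\beta\|b_1\|^2-\frac{\beta^2}{h^2}>\frac{\beta^2\|a_2\|^2}{h^2\sigma^2}.$$

It follows that $(1+h^2)\det A/\lambda^2<(1+h^2)\sigma^2/\|a_2\|^2<1$, and Lemma 3.3 applies.

**Case (iii).** The pairs $(a,a')$ for which $B^*a$ and $B^*a'$ are linearly independent are dense in $H_2\times H_2$. The pairs with $\|B^*a\|\|a'\|\ne\|B^*a'\|\|a\|$ form a nonempty open set. So there is a plane $E\subset H_2$ on which $D=B^*|_E$ is injective and is not a multiple of an isometry.

Put $V=B^*E$, and let $W$ be a rotation of $E$ through a right angle. For $s\ne0$, take $M_1^\circ=0$ and $M_2^\circ=(2/s)WP_E$. Then

$$q(x)=\frac2{1+s^2}(I+sW)D^*P_Vx,$$

and this is a planar model.

The operator $DD^*$ on $V$ is positive definite and not scalar, while $DWD^*$ is skew and nonzero. After a suitable identification of $V$ with $\mathbb C$, the vector $F(x)$ is therefore a positive multiple of

$$(1+it)x+\chi\bar x.$$

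Here $\chi\in(0,1)$ is fixed, and the choice of $s$ makes $t$ any nonzero real number. For every $t\in\mathbb R$, the corresponding reflection $S_t$ acts on the polar angle by

$$\Lambda_t(\vartheta)=\vartheta+\pi+2\beta_t(\vartheta),\qquad\beta_t(\vartheta)=\arg\big(1+it+\chi e^{-2i\vartheta}\big)\in\big(-\tfrac\pi2,\tfrac\pi2\big).$$

Let $G_t(\vartheta)=\Lambda_t(\Lambda_t(\Lambda_t(\vartheta)))-\vartheta-4\pi$. This function is real analytic in $(t,\vartheta)$ and periodic in $\vartheta$. It tends uniformly to $2\pi$ as $t\to+\infty$, and to $-4\pi$ as $t\to-\infty$.

No $G_t$ vanishes identically. Indeed, on the unit circle,

$$S_tx=-\frac{(1+it)x^2+\chi}{x\,(1-it+\chi x^2)}.$$

This rational function has degree three because $0<\chi<1$, so its third iterate is not the identity.

The set $\{t:\min G_t<0\}$ is open, nonempty and bounded above. Let $t_*$ be its supremum, so that $G_{t_*}\ge0$ and $\max G_{t_*}>0$. Choose nonzero $t_l\to t_*$ in this set. For large $l$, the function $G_{t_l}$ takes both signs, so it changes sign from positive to negative at an isolated zero $\vartheta_l\in[0,2\pi]$.

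Every cluster point of $\{\vartheta_l\}$ is a zero of $G_{t_*}$, and hence a minimizer. Therefore $G_{t_l}'(\vartheta_l)\to0$. For large $l$, the mapping $\vartheta\mapsto\vartheta+G_{t_l}(\vartheta)$ is thus increasing near $\vartheta_l$. It maps each short interval centered at $\vartheta_l$ into its interior. We have found an attracting cycle $\xi_1,\xi_2,\xi_3$ for $t=t_l$.

Suppose that its mean were zero. Then the points would form an equilateral triangle, and the three ratios $S_t\xi_j/\xi_j=-e^{2i\beta_t(\arg\xi_j)}$ would coincide. The three distinct points $1+it+\chi\xi_j^{-2}$ would then lie on one ray as well as on one circle, which is impossible. □

**Remark 3.2.** When $\mu_1,\mu_2\ge1/2$, the bound (3.5) holds for every problem. Thus the range $\kappa<1$ in (i) and (ii) is optimal: in the limit, the iterates can be almost as far from the solution set as the anchor is. Since $V$ is finite dimensional, no weak cluster point of these sequences is a solution.

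For fixed $B$ and fixed sequences as in ($A_2$), call $(\mu_1,\mu_2)$ *admissible* if every run of Algorithm 3.1 converges strongly to $s^*$ for every problem satisfying ($A_1$).

**Corollary 3.1.** *Let $B\ne0$ and $\dim H_1\ge2$. A pair $(\mu_1,\mu_2)\in(0,\infty)^2$ is admissible if and only if one of the following holds:*

(i) *$\mu_1\ge1/2$ and $\mu_2>1/2$;*

(ii) *$\mu_1>1/2=\mu_2$, and either $BB^*$ is a multiple of the identity or $B$ has rank one.*

*Proof.* By Theorems 3.1 and 3.2, it remains to exclude $\mu_i<1/2$. Take $T=I$, a unit vector $e$ with $B^*e\ne0$, and $\omega=B^*e/\|B^*e\|$. If $i=1$, let $M_1=N_{\omega^\perp}$ and $M_2=0$. If $i=2$, let $M_1=0$ and $M_2=N_{e^\perp}$. In both cases $x_n=\langle\omega,z_n\rangle$ satisfies

$$x_{n+1}=(1-\psi_n)(1-1/\mu_i)(x_n+e_n),\qquad|e_n|\le\delta_n.$$

The products $\Pi_n=\prod_{j<n}(1-\psi_j)(1/\mu_i-1)$ tend to infinity, and

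$$|x_n|/\Pi_n\ge|x_1|-\sum_j\delta_j/\Pi_j.$$

So $\{z_n\}$ is unbounded when $|x_1|$ is large. □

**Corollary 3.2.** *Let $\dim H_1\ge2$ and let $B\ne0$ have closed range. Restrict $M_1$ and $M_2$ to subdifferentials of proper lower semicontinuous convex functions, or to normal cones. For either class, Corollary 3.1 holds with the condition on $B$ in (ii) replaced by: $B$ is onto or has rank one.*

*Proof.* Sufficiency follows from Theorem 3.1(a), (c) and (d). Necessity follows from Theorem 3.2(i) and (ii) and the examples in the preceding proof, all of which use normal cones. □

**Corollary 3.3.** *Let $B\ne0$ have closed range, assume (2.2), and let $f$ be as in (1.3). Consider*

$$z_{n+1}=(1-\psi_n)\,P_C\Big[z_n-\frac{4f(z_n)}{\|\nabla f(z_n)\|^2}\nabla f(z_n)\Big],$$

*with a zero step when $\nabla f(z_n)=0$. This iteration converges strongly to the minimum norm solution, for every consistent SFP and every $z_1$, if and only if $B$ is onto or has rank one.*

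*Proof.* It is Algorithm 3.1 with $M_1=0$, $M_2=N_Q$, $\mu_1=1$, $\mu_2=1/2$, $T=2P_C-I$, $\varphi_n=(1-\psi_n)/2$ and $\theta_n=0$. Apply Theorem 3.1(c) and (d), and Theorem 3.2(ii) with $C=H_1$. □

## 4. Numerical example

The following example can be checked in exact arithmetic. Let $H_1=H_2=\mathbb R^2$, $B=T=I$ and $\mu_1=\mu_2=1/2$. Let $M_1$ and $M_2$ be the normal cones of the rays from $s^*=(-R,0)$ in the directions $(2,1)$ and $(2,-1)$. Then $\Gamma=\{s^*\}$, and the Yosida step is Pierra's extrapolated step [13] with relaxation two. Table 2 lists two of its values.

**Table 2.** A cycle of the Yosida step.

| $u-s^*$ | $p$ | $q$ | $F$ | $\eta$ | $v-s^*$ |
|---|---|---|---|---|---|
| $(1,3)$ | $(-2,4)$ | $(2,6)$ | $(0,10)$ | $3/5$ | $(1,-3)$ |
| $(1,-3)$ | $(2,-6)$ | $(-2,-4)$ | $(0,-10)$ | $3/5$ | $(1,3)$ |

Near $x=(1,3)$ we have $F(x)=2(I+\nu\nu^{\mathsf T})x$, where $\nu=(-1,2)/\sqrt5$. This matrix has determinant $8$. As in Lemma 3.3, the angular derivative of $S$ is $2\cdot\frac{8\cdot10}{100}-1=\frac35$, and by symmetry it is the same at $(1,-3)$. So the normalized cycle is attracting, with mean $(1,0)/\sqrt{10}$.

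**Observations:**

- Take $\psi_n=1/(n+1)$, $\varphi_n=3n/(5n+1)$ and $\delta_n=(n+1)^{-2}$, which are among the choices used in [6]. For large $R$, Lemma 3.2 gives $\liminf\|z_n-s^*\|\ge0.31R$ on an open set of starting points.
- If just one of $\mu_1,\mu_2$ is increased, by any amount, then every run converges to $s^*$ by Theorem 3.1(a) or (b).
- Table 3 shows that the three possible kinds of behaviour on the ray $\mu_2=1/2<\mu_1$ already occur for small matrices.

**Table 3.** Convergence for all consistent problems when $\mu_2=1/2<\mu_1$.

| $B$ | Subdifferentials | All maximal monotone operators |
|---|---|---|
| $\operatorname{diag}(1,1)$ or $\operatorname{diag}(1,0)$ | yes | yes |
| $\operatorname{diag}(1,2)$ | yes | no |
| $\operatorname{diag}(1,1,0)$ | no | no |

## 5. Conclusions

For anchoring weights of bounded variation, $B\ne0$ and $\dim H_1\ge2$, we have found the exact range of constant Yosida parameters in the anchored algorithm of [6]. The open quadrant of [6] extends to one boundary ray for every $B$. It extends to the other ray only when $BB^*$ is scalar or $B$ has rank one, and never to the corner. For subdifferentials and operators with closed range, surjectivity replaces the condition on $BB^*$. It remains open whether the second ray is admissible for subdifferentials when the range of $B$ is dense but not closed.

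## References

1. J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris Sér. A-B*, **280** (1975), 1511–1514.
2. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.
3. C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, *J. Nonlinear Convex Anal.*, **13** (2012), 759–775.
4. A. Cegielski, S. Reich, R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, *Optimization*, **69** (2020), 605–636.
5. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, **8** (1994), 221–239.
6. M. Dilshad, M. Akram, Md. Nasiruzzaman, D. Filali, A. A. Khidir, Adaptive inertial Yosida approximation iterative algorithms for split variational inclusion and fixed point problems, *AIMS Math.*, **8** (2023), 12922–12942.
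7. J. García Falset, E. Llorens-Fuster, G. Marino, A. Rugiano, On strong convergence of Halpern's method for quasi-nonexpansive mappings in Hilbert spaces, *Math. Model. Anal.*, **21** (2016), 63–82.
8. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.
9. B. Liu, J. Cao, W. Yin, Z. Wen, Restarted reflected Halpern acceleration for augmented primal-dual methods, 2026, arXiv:2606.16552.
10. G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, **28** (2012), 085004.
11. P.-E. Maingé, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, *Comput. Math. Appl.*, **59** (2010), 74–79.
12. H. L. Montgomery, R. C. Vaughan, Hilbert's inequality, *J. Lond. Math. Soc.*, **8** (1974), 73–82.
13. G. Pierra, Decomposition through formalization in a product space, *Math. Program.*, **28** (1984), 96–115.
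14. N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.*, **125** (1997), 3641–3645.
15. E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, 2026, arXiv:2612.09454.
16. T. Suzuki, Reich's problem concerning Halpern's convergence, *Arch. Math.*, **92** (2009), 602–613.
17. F. Wang, A new iterative method for the split common fixed point problem in Hilbert spaces, *Optimization*, **66** (2017), 407–415.
18. R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.*, **58** (1992), 486–491.
19. H. K. Xu, Iterative algorithms for nonlinear operators, *J. Lond. Math. Soc.*, **66** (2002), 240–256.
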